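# Mixtures of I.I.D. Laws Nearly Attain the Minimax Regret of Every I.I.D. Class after a Constant Change of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction of individual sequences under logarithmic loss, against an arbitrary class of i.i.d. experts on a standard Borel space with finite minimax regret $R_n$. We prove that there is a single prior on the set of all distributions whose Bayesian strategy has regret at most

$$\bigl(1+c(n/N)^{1/3}\bigr)R_N+4\log(1+R_N)+c$$

at horizon $n$, for all $N\ge n$, where $c$ is an absolute constant. Hence exchangeability costs at most a constant factor and an additive constant. Up to the logarithmic term, the factor falls to $1+\varepsilon$ once the benchmark horizon is multiplied by a constant that depends only on $\varepsilon$.

If $R_n$ is unbounded and sl slowly varying, the strategy is asymptotically minimax. Among unbounded nondecreasing rates $r(n)$ with $r(n)/\sqrt n$ nonincreasing, the slowly varying ones are exactly those that Bayesian prediction always attains to first order. The prior is not explicit, and in general it must put mass outside the class. The proof also gives a comparison inequality for suprema of sub-Poisson processes on finite sets.

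## 1 Introduction

A forecaster sees outcomes $x_1,x_2,\dots$ from a space $\mathcal X$. Before each one it announces a distribution, and it then pays the negative logarithm of the probability it gave to the outcome. A strategy is therefore a law $Q$ on infinite sequences, with marginals $Q^n$. A constant expert announces the same distribution $P$ in every round, so its marginals are the products $P^n$. We compare the forecaster with a nonempty class $\mathcal P$ of such experts.

**Definition 1 (Regret)**

$$\mathrm{Reg}_n(Q)=\inf\{r:\ P^n\le e^rQ^n\text{ as measures, for all }P\in\mathcal P\}.$$

For countable $\mathcal X$ this is the usual worst case $\sup_{x^n}\sup_P\log\bigl(P^n(x^n)/Q^n(x^n)\bigr)$. For experts with densities, it bounds the same ratio almost everywhere, with $Q^n$ replaced by the density of its absolutely continuous part.

At a known horizon, the smallest regret $R_n$ is attained by normalized maximum likelihood (NML) [Shtarkov, 1987]. Bayesian strategies need no horizon and ignore the order of the data. Hedayati and Bartlett [2012] asked for which classes some prior is optimal. For exponential families, they showed that this happens exactly when sequential NML is exchangeable. The condition is rarely met: in one dimension it leaves only the Gaussian, gamma and Tweedie $3/2$ families [Bartlett et al., 2013]. This leaves the question of how much exchangeability costs for other classes.

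Answers are known under smoothness assumptions. Modified Jeffreys priors are asymptotically minimax for multinomials [Xie and Barron, 2000]. For smooth non-exponential families, Takeuchi and Barron [2024] obtain the minimax constant by letting the prior charge exponential tilts of the experts. When the sufficient statistic takes finitely many values, NML can often be written exactly as a signed mixture [Barron et al., 2014].

For large classes, the bounds of Opper and Haussler [1999] and Cesa-Bianchi and Lugosi [2001] come from chaining applied to NML. The latter paper also shows that averaging the experts can give the wrong rate. General optimality theorems for Bayes mixtures [Haussler, 1997; Ryabko, 2017] concern expected loss rather than individual sequences.

One bound that holds for every class comes from finite exchangeability [Diaconis and Freedman, 1980]. Draw $N$ outcomes from NML and take the law of their empirical distribution as the prior. This gives regret at most $R_N+n^2/N$ at horizon $n$. When $N/n$ is constant, the error is linear in $n$, however small $R_N$ is.

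We replace that error by a small multiple of $R_N$ and a logarithmic term. Nothing is assumed about dimension, smoothness, entropy or likelihood ratios, and one prior serves all horizons. Examples show that neither the multiplicative loss nor the logarithmic term can be removed. The results concern unconditional regret, and they say nothing when $R_1=\infty$.

## 2 Definitions and Notations

Throughout, $\mathcal X$ is standard Borel and logarithms are natural. The letter $c$ denotes absolute constants, which may change from line to line.

**Definition 2 (Minimax regret)** $R_n$ is the infimum of the regret in Definition 1 over all laws on $\mathcal X^n$. Put $S_n=e^{R_n}$. For countable $\mathcal X$ we have $S_n=\sum_{x^n}\sup_PP^n(x^n)$, and NML is the law $\sup_PP^n(x^n)/S_n$.

Marginalization shows that $R_n$ and $\mathrm{Reg}_n(Q)$ are nondecreasing in $n$. Taking products shows that $R_{a+b}\le R_a+R_b$.

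**Definition 3 (Bayesian)** A prior is a probability measure $\pi$ on the set of all distributions on $\mathcal X$. Its strategy is $Q_\pi^n=\int q^n\,\pi(dq)$.

By de Finetti's theorem, these are exactly the exchangeable strategies. The prior may charge distributions with atoms even when the experts have none.

The proofs use Poisson samples on a finite $\mathcal X$. An *intensity* is a function $q:\mathcal X\to[0,\infty)$. A *configuration* $z$ is an integer-valued intensity, which we also view as a multiset of points. Write

$$|q|=\sum_yq(y),\qquad \langle q,f\rangle=\sum_yq(y)f(y),\qquad q^z=\prod_yq(y)^{z(y)},\qquad z!=\prod_yz(y)!,$$

with $0^0=1$ and $0\cdot\infty=0$. The Poisson law is $\Pi_q(z)=e^{-|q|}q^z/z!$, and $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$.

**Definition 4 (Poisson costs)** For a finite set $\mathcal A$ of intensities, let

$$C_t(\mathcal A)=\sum_z\max_{p\in\mathcal A}\Pi_{tp}(z).$$

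Let $B(\mathcal A)$ be the infimum of the total masses of measures $\mu$ on intensities that satisfy $\max_{p\in\mathcal A}\Pi_p(z)\le\int\Pi_q(z)\,\mu(dq)$ for all $z$.

Passing all the laws through a common Markov kernel cannot increase the sum of their maximum. In particular, thinning shows that $C_t$ is nondecreasing in $t$.

## 3 Main Results

We first state the regret bound and use it to identify the growth rates that Bayesian prediction always attains. We then state the local inequality behind the bound and derive a comparison theorem from it.

**Theorem 3.1** *There is an absolute constant $c$ such that every class $\mathcal P$ admits a prior $\pi$ with*

$$\mathrm{Reg}_n(Q_\pi)\le\Bigl(1+c\Bigl(\frac nN\Bigr)^{1/3}\Bigr)R_N+4\log(1+R_N)+c\qquad\text{for all }1\le n\le N.\tag{1}$$

**Proof** See the appendix.

**Corollary 3.2** *Suppose $R_1<\infty$. The prior of Theorem 3.1 has the following properties.*

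*(a) $\mathrm{Reg}_n(Q_\pi)\le c(R_n+1)$ for all $n$.*

*(b) If $R_n\to\infty$ and $R_{2n}/R_n\to1$, then $\mathrm{Reg}_n(Q_\pi)/R_n\to1$.*

*(c) If $R_n\le a\log n+O(\log\log n)$, then $\mathrm{Reg}_n(Q_\pi)\le a\log n+O(\log\log n)$.*

**Proof** For (a), take $N=n$. For (b), take $N=2^jn$, let $n\to\infty$, and then let $j\to\infty$. For (c), take $N=n\lceil\log n\rceil^3$. ∎

The next theorem shows that slow variation is the right condition in (b).

**Theorem 3.3** *Let $r(n)>0$ be nondecreasing and unbounded, with $r(n)/\sqrt n$ nonincreasing. The following are equivalent.*

*(a) $r(2n)/r(n)\to1$.*

*(b) Every class with $R_n\le(1+o(1))r(n)$ has a Bayesian strategy with regret at most $(1+o(1))r(n)$.*

**Proof** The implication (a) ⇒ (b) follows from (1) as in Corollary 3.2(b). The converse is proved in Section 4. ∎

The proof of Theorem 3.1 uses the Bernoulli theorem together with the majorizing measure theorem. We need them in the following combined form.

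**Lemma 3.4 ([Bednorz and Latała, 2014, Theorem 1.1; Talagrand, 1987])** *For finite $\Gamma\subset\mathbb R^M$, let $\mathsf b(\Gamma)=\mathbb E\max_{\gamma\in\Gamma}\sum_i\epsilon_i\gamma_i$, where the $\epsilon_i$ are independent uniform signs. There are sets $U_k\subset\mathbb R^M$ with at most $2^{2^k}$ elements such that every $\gamma\in\Gamma$ has a decomposition $\gamma=\gamma'+\gamma''$ with*

$$\|\gamma''\|_1+\sum_{k\ge0}2^{k/2}\,\mathrm{dist}_2(\gamma',U_k)\le c\,\mathsf b(\Gamma).$$

We also use Talagrand's contraction principle: applying a $K$-Lipschitz function that vanishes at $0$ to every coordinate multiplies $\mathsf b(\Gamma)$ by at most $K$ [see Bednorz and Latała, 2014, Theorem 2.2].

The main step treats a class that lies in a small Hellinger ball.

**Proposition 3.5** *Let $\mathcal X$ be finite, let $L\ge4$ be an integer, and put $s=300L$ and $\tau=sL^2$. Let $m$ be a strictly positive intensity and let $R\ge1$. Suppose a finite set $\mathcal A$ of intensities satisfies*

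$$\max_{p\in\mathcal A}\tau H^2(p,m)\le4R,\qquad C_\tau(\mathcal A)\le2e^R.$$

*Then $B(\mathcal A)\le4e^{cR/L}\,C_s(\mathcal A)$.*

**Proof** See the appendix.

The proof splits each log likelihood ratio into two parts.

- The first part is produced by chaining. A mixture of exponential tilts of $m$ covers it at logarithmic cost $cR/L$. This step adapts arguments of Talagrand [2021] and Bednorz and Martynek [2022] to a process that is controlled on one side only.
- The second part has a small mean, but it may account for almost all of the regret. We cover it by adding atoms at a few of the observed points. These are chosen by a penalized version of the minimum fragments of Park and Pham [2024], which handles signed and unbounded weights.

The proposition has a consequence outside prediction. Call a random configuration $X$ *sub-Poisson with intensity $m$* if $\mathbb E\,h^X\le e^{\langle m,h-1\rangle}$ for every $h\ge0$. Determinantal processes with Hermitian kernels are examples.

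**Theorem 3.6** *Let $X$ be sub-Poisson with intensity $m>0$ on a finite set, let $Y_t\sim\Pi_{tm}$, and let $\mathcal G$ be a finite class of real functions. For every $t\ge1$,*

$$\mathbb E\max_{g\in\mathcal G}\langle X-m,g\rangle\le(1+ct^{-1/3})\,\mathbb E\max_{g\in\mathcal G}\langle Y_t-tm,g\rangle.$$

This is a Poisson counterpart of Talagrand's subgaussian comparison theorem. For nonnegative, uncentered selector processes, Pham [2024] proves a related result with exponentially small loss. Theorem 3.6 allows cancellation, at a polynomial rate.

**Proof** Call the two expectations $e_X$ and $e_t$. The function $e_t$ is nonnegative, nondecreasing and subadditive.

Take $J$ disjoint copies of $\mathcal X$. Let $\mathcal A$ consist of the intensities that equal $me^{\varepsilon g_i}$ on copy $i$, for arbitrary $g_1,\dots,g_J\in\mathcal G$. As $\varepsilon\to0$,

$$\log C_t(\mathcal A)=J\bigl(\varepsilon e_t+O(\varepsilon^2)\bigr),\qquad \max_pH^2(p,m)=J\,O(\varepsilon^2).$$

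So Proposition 3.5 applies with $R=1+J(\varepsilon e_\tau+O(\varepsilon^2))$.

Evaluated at $J$ independent copies of $X$, every ratio $\Pi_q/\Pi_m$ has mean at most $1$. Jensen's inequality therefore gives $\log B(\mathcal A)\ge J(\varepsilon e_X-O(\varepsilon^2))$. Divide by $J\varepsilon$, let $J\to\infty$, and then let $\varepsilon\to0$. We obtain

$$e_X\le e_s+ce_\tau/L\le(1+c/L)e_\tau.$$

If $t\ge300\cdot4^3$, take the largest $L$ with $300L^3\le t$. For smaller $t$, take $L=4$ and use subadditivity. ∎

## 4 Examples

**Paired Letters** Let $n\ge2$ and $1\le D\le n$. The alphabet consists of $0$ and the letters $(j,\pm)$ for $j\le D$. For $\sigma\in\{+,-\}^D$, the expert $p_\sigma$ gives mass $1/n$ to each $(j,\sigma_j)$ and the remaining mass to $0$.

Let $x_\sigma$ be the sequence $(1,\sigma_1),\dots,(D,\sigma_D)$ followed by $n-D$ zeros. For every distribution $q$,

$$\sum_\sigma q^n(x_\sigma)=q(0)^{n-D}\prod_j\bigl(q(j,+)+q(j,-)\bigr)\le(1-D/n)^{n-D}n^{-D}.$$

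The right side equals $p_\sigma^n(x_\sigma)$ for each $\sigma$. Thus every Bayesian strategy has

$$\mathrm{Reg}_n\ge D\log2.\tag{2}$$

On the other hand, $S_N=\mathbb E\,2^O$, where $O$ counts the pairs visited in $N$ draws from any one expert. Multinomial counts are negatively associated [Joag-Dev and Proschan, 1983], so

$$R_N\le D\log\bigl(2-(1-1/n)^N\bigr)\le D\min\bigl\{N/n,\ \log(2-4^{-N/n})\bigr\}.\tag{3}$$

Let $D\to\infty$. For $N=kn$, the factor multiplying $R_N$ in (1) cannot be less than $1+4^{-k}/2$. The best factor therefore exceeds $1$ for every $k$ and tends to $1$ as $k\to\infty$. We have not determined its rate of convergence, which lies between $4^{-k}$ and $k^{-1/3}$.

**Rates That Do Not Vary Slowly** We now complete the proof of Theorem 3.3. If (a) fails, there are $\eta\in(0,0.04]$ and $n_i\to\infty$ with $r(2n_i)\ge(1+\eta)r(n_i)$. Put $D_i=\lfloor(1+\eta)r(n_i)/\log2\rfloor$. Since $r(n)=O(\sqrt n)$, we may pass to an increasing subsequence with

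$$2\le D_i\le n_i,\qquad r(n_i)\ge i,\qquad D_{i+1}/n_{i+1}\le2^{-i}/n_i.$$

Let $\mathcal P_i$ be the paired class with parameters $n_i,D_i$. Take the alphabets to be disjoint apart from the common letter $0$.

The concave function $F(u)=\log_2(2-4^{-u})$ satisfies $F(u)\le0.96\min\{\sqrt u,1\}$ on $[0,2]$. To check this, use its tangent at $0$ on $[0,0.2]$, its tangent at $1/2$ on $[0.2,1]$, and its value at $2$ on $[1,2]$. Also, $F\le1$ everywhere.

For all $N$ we have $r(N)\ge r(n_i)\min\{\sqrt{N/n_i},1\}$. For $N\ge2n_i$ we have $r(N)\ge(1+\eta)r(n_i)$. So (3) gives $R_N(\mathcal P_i)\le r(N)$ for all $i$ and $N$.

Let $\mathcal P=\bigcup_i\mathcal P_i$. Separating the all-zero sequence, and using $2^O\le2(2^O-1)$ for $O\ge1$, gives

$$S_N(\mathcal P)\le1+2\sum_i\bigl(S_N(\mathcal P_i)-1\bigr).$$

Suppose $n_{j-1}<N\le n_j$. By (3), $R_N(\mathcal P_i)\le2^{1-i}$ for $i>j$. Hence $S_N(\mathcal P)\le5+2je^{r(N)}$, where $j\le r(N)+1$. It follows that $R_N(\mathcal P)\le(1+o(1))r(N)$.

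By (2), however, every Bayesian strategy has regret at least $(1+\eta)r(n_i)-1$ at each $n_i$. Thus (b) fails.

**Rare Letters** Take disjoint groups $G_i$ of $2^i$ letters, $i\ge1$, and a further letter $0$. Choose integers $n_1\ge1$, $N_i\ge i^3n_i$ and $n_{i+1}\ge4^{i+1}N_i$. For $y\in G_i$, the expert $p_y$ gives mass $1/n_i$ to $y$ and the remaining mass to $0$. Then

$$S_{N_i}\le1+\sum_{j\le i}2^j+\sum_{j>i}2^jN_i/n_j\le2^{i+1},$$

so every $R_n$ is finite. A prior supported on the class has regret $\log(1/\pi(p_y))$ on the single outcome $y$, and this is unbounded. Thus the prior in Theorem 3.1 must be allowed to leave the class.

Now let $Q$ be any strategy, exchangeable or not. Let $w_i$ be its probability that the first nonzero letter lies in $G_i$. Under $p_y$, the letter $y\in G_i$ appears by time $n_i$ with probability at least $1/2$. Therefore $\mathrm{Reg}_{n_i}(Q)\ge\log(2^{i-1}/w_i)$. Since $\sum_iw_i\le1$, we have $w_i\le1/i$ infinitely often. For these $i$,

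$$\mathrm{Reg}_{n_i}(Q)\ge R_{N_i}+\log(1+R_{N_i})-\log12.$$

Here $(n_i/N_i)^{1/3}R_{N_i}$ is bounded, while $R_{N_i}\ge(i-1)\log2$. So a logarithmic term in (1) is needed by every strategy that does not know the horizon.

## Appendix

### Proof of Proposition 3.5

Lemmas A.1–A.3 assume the hypotheses of the proposition. Put $g_p=\min\{p/m-1,1\}$ and $\Lambda_q=\Pi_q/\Pi_m$. For $x\ge0$ we have $\min\{x-1,1\}^2+(x-2)^+\le6(\sqrt x-1)^2$. Hence

$$\tau\bigl\langle m,\ g_p^2+(p/m-2)^+\bigr\rangle\le24R.\tag{4}$$

For $j\ge0$, define $\varphi_j(u)=\tau\langle m,\min\{4^ju^2,1\}\rangle$.

**Lemma A.1** *There are distributions $\nu$ and $\rho_{p,j}$ on $\mathcal A$ such that, for every $p\in\mathcal A$,*

$$\sum_{j\ge1}2^{-j}\Bigl(\mathrm{KL}(\rho_{p,j}\|\nu)+\mathbb E_{p'\sim\rho_{p,j}}\varphi_j(g_p-g_{p'})\Bigr)\le cR.$$

**Proof** By the Gibbs variational formula, the minimum of the $j$th bracket over $\rho_{p,j}$ is

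$$h_j(p,\nu)=-\log\sum_{p'}\nu(p')e^{-\varphi_j(g_p-g_{p'})}.$$

This is convex and continuous in $\nu$, and it is bounded uniformly in $j$. By the minimax theorem, it suffices to prove that

$$\mathbb E_{p\sim\pi}\sum_{j\ge1}2^{-j}h_j(p,\pi)\le cR\qquad\text{for every distribution }\pi\text{ on }\mathcal A.\tag{5}$$

*Step 1: a Bernoulli bound.* Let $\ell_p=\log\bigl((1+p/m)/2\bigr)$. Both $\ell_p^2$ and $e^{\ell_p}-1-\ell_p$ are at most $c(\sqrt{p/m}-1)^2$. Their integrals against $\tau m$ are therefore at most $cR$.

Adding an independent $\Pi_{\tau m}$ sample maps $\Pi_{\tau p}$ to $\Pi_{2\tau me^{\ell_p}}$. So for $W\sim\Pi_{2\tau m}$,

$$\mathbb E\max_p\exp\bigl(\langle W,\ell_p\rangle-2\tau\langle m,e^{\ell_p}-1\rangle\bigr)\le2e^R.$$

With $\Xi=\max_p\langle W-2\tau m,\ell_p\rangle$, this gives $\mathbb E\,\Xi^+\le\log(1+\mathbb Ee^\Xi)\le cR$.

Let $W'$ be an independent copy of $W$, and let $V=W+W'$ have points $y_1,\dots,y_M$. Given $V$, the difference $W-W'$ attaches independent uniform signs to these points. Moreover,

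$$\langle W-W',\ell_p\rangle=2\langle W-2\tau m,\ell_p\rangle-\langle V-4\tau m,\ell_p\rangle.$$

Put $l(p)=1+\lfloor|\langle V-4\tau m,\ell_p\rangle|\rfloor$. Computing the variance gives $\mathbb E\,l(p)\le cR$ for each $p$.

Let $\gamma_p=(g_p(y_i))_{i\le M}$ and $\Gamma_l=\{\gamma_p:l(p)=l\}$. Since $g_p=\min\{2(e^{\ell_p}-1),1\}$ is a $3$-Lipschitz function of $\ell_p$, contraction gives, for nonempty $\Gamma_l$,

$$\mathsf b(\Gamma_l)\le6\,\mathbb E[\Xi^+\mid V]+3l.\tag{6}$$

*Step 2: entropy on the sample.* Fix $V$ and apply Lemma 3.4 to each $\Gamma_l$. Let $\psi_j(u)=\sum_i\min\{4^ju_i^2,1\}$. Then

$$\psi_j(u+v)\le2\psi_j(u)+2\psi_j(v),\qquad\sum_{j\ge1}2^{-j}\psi_j(u)\le4\|u\|_1.$$

For a given $p$, write $d_k=\mathrm{dist}_2(\gamma_p',U_k)$. Let $k_j$ be the least $k\ge0$ with $4^jd_k^2\le2^k$, and let $u_j\in U_{k_j}$ be nearest to $\gamma_p'$. Then

$$\psi_j(\gamma_p-u_j)\le2^{k_j+1}+2\psi_j(\gamma_p'').$$

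If $k_j=k\ge1$, then $2^{-j}<2^{-(k-1)/2}d_{k-1}$. Summing geometric series gives $\sum_{j\ge1}2^{k_j-j}\le1+4\sum_k2^{k/2}d_k$. Consequently,

$$\sum_{j\ge1}2^{-j}\bigl(2^{k_j}+\psi_j(\gamma_p-u_j)\bigr)\le c\bigl(1+\mathsf b(\Gamma_{l(p)})\bigr).\tag{7}$$

For fixed $j$, partition $\mathcal A$ according to the label $(l(p),k_j,u_j)$. The weights $2^{-l-k-1-2^k}$ sum to at most $1$ over all labels $(l,k,u)$. So the entropy of the label under $\pi$ is at most $\mathbb E_\pi(l(p)+2^{k_j+1})$.

Define

$$h_j^V(p)=-\log\sum_{p'}\pi(p')e^{-\psi_j(\gamma_p-\gamma_{p'})}.$$

Restrict the sum to the cell of $p$, apply Jensen's inequality within that cell, and average over $p$. This gives

$$\mathbb E_\pi h_j^V(p)\le\mathbb E_\pi\bigl(l(p)+2^{k_j+1}+4\psi_j(\gamma_p-u_j)\bigr).$$

By (6) and (7), we obtain $\mathbb E_V\mathbb E_\pi\sum_j2^{-j}h_j^V(p)\le cR$.

*Step 3: removing the sample.* The Poisson Laplace transform, together with $1-e^{-a}\ge a/2$ on $[0,1]$, gives

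$$\mathbb E_Ve^{-\psi_j(\gamma_p-\gamma_{p'})}\le e^{-\varphi_j(g_p-g_{p'})}.$$

By Jensen's inequality, $h_j(p,\pi)\le\mathbb E_Vh_j^V(p)$. This proves (5). ∎

The next lemma extracts the part of $\log(p/m)$ that tilts can cover cheaply.

**Lemma A.2** *There are a number $\delta\le cR/L$, functions $f_p:\mathcal X\to[-1,1]$, and a probability measure $\mu$ on intensities with the following properties. Put*

$$b_p=\log(p/m)-f_p,\qquad\Delta(z)=\max_p\langle sm-z,f_p\rangle,$$

*and let $W\sim\Pi_{sm}$. Then, for all $p$ and $z$:*

*(i) $e^{\langle z-m,f_p\rangle}\le e^\delta\int\Lambda_q(z)\,\mu(dq)$;*

*(ii) $\mathbb Ee^{\Delta(W)}\le e^\delta$;*

*(iii) $s\,\bigl||p|-|m|-\langle m,f_p\rangle\bigr|\le\delta$;*

*(iv) $\mathbb Ee^{-\langle W,b_p^-\rangle}\ge e^{-\delta}$.*

**Proof** Let $\alpha_j=2^{-j}/L$. Given $p$, draw independent $p_j\sim\rho_{p,j}$, and set $G_0=0$ and $G_j=g_{p_j}$. Define, pointwise on $\mathcal X$,

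$$v_j=\frac{G_j-G_{j-1}}{\alpha_j}\,\mathbf 1\bigl\{|G_i-G_{i-1}|\le\alpha_i\text{ for }1\le i\le j\bigr\},$$

$$F=\sum_{j\ge1}\alpha_jv_j,\qquad f_p=\mathbb EF.$$

Then $|v_j|\le1$ and $|F|\le1/L$. The function $v_j$ is determined by $p_1,\dots,p_j$ through a rule that does not depend on $p$.

Put $\bar\varphi_j=\mathbb E\varphi_j(g_p-G_j)$ and $K_j=\sum_{i=1}^j\mathrm{KL}(\rho_{p,i}\|\nu)$. Lemma A.1 and (4) give

$$\sum_{j\ge0}2^{-j}(\bar\varphi_j+K_j)\le cR.\tag{8}$$

*Approximation.* At a given letter, let $j\ge0$ be the first index with $|g_p-G_j|>\alpha_j/3$. There are three cases.

- If there is no such index, then $F=g_p$.
- If $j=0$, then $|g_p-F|\le4|g_p|\le12Lg_p^2$.
- If $j\ge1$, the first $j-1$ terms of $F$ sum to $G_{j-1}$, so
$$|g_p-F|\le3\alpha_j\le27L\,2^{-j}\min\{4^j(g_p-G_j)^2,1\}.$$

Since $sL/\tau=1/L$, it follows from (8) that

$$s\langle m,|g_p-f_p|\rangle\le cR/L.\tag{9}$$

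Now $p/m-1=g_p+(p/m-2)^+$, so (4) and (9) give (iii).

The expectation in (iv) equals $\exp\bigl(-s\langle m,(1-e^{b_p})^+\rangle\bigr)$. Moreover,

$$1-e^{b_p}\le1-(1+g_p)(1-f_p)\le2|f_p-g_p|+g_p^2.$$

So (4) and (9) also give (iv).

*Covering by tilts.* We have $\tau\,\mathbb E\langle m,v_j^2\rangle\le L^2(2\bar\varphi_j+8\bar\varphi_{j-1})$. By (8),

$$\sum_{j\ge1}\alpha_j\bigl(K_j+s\,\mathbb E\langle m,v_j^2\rangle\bigr)\le cR/L.\tag{10}$$

Fix $t\in\{1,s\}$ and a sign. Let $\mu_j$ be the law of $tme^{\pm v_j}$ when $p_1,\dots,p_j$ are drawn independently from $\nu$. The inequality $e^v-1-v\le v^2$ on $[-1,1]$ and the Gibbs variational formula give

$$\pm\mathbb E\langle z-tm,v_j\rangle\le t\,\mathbb E\langle m,v_j^2\rangle+K_j+\log\int\frac{\Pi_q(z)}{\Pi_{tm}(z)}\,\mu_j(dq).$$

Let $\mu^{t,\pm}$ be $\sum_j\alpha_j\mu_j$ plus a point mass of weight $1-1/L$ at $tm$. This is a probability measure that does not depend on $p$. Multiply the last display by $\alpha_j$ and sum. By (10) and the concavity of the logarithm,

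$$e^{\pm\langle z-tm,f_p\rangle}\le e^{cR/L}\int\frac{\Pi_q(z)}{\Pi_{tm}(z)}\,\mu^{t,\pm}(dq).$$

The choice $(1,+)$ gives (i). For (ii), choose $(s,-)$, maximize over $p$, and integrate against $\Pi_{sm}$. ∎

It remains to cover $b_p$. Put $\kappa_p=\min\{b_p^+,1\}$. For a nonnegative function $\omega$ on configurations, put

$$\|\omega\|=\sum_T\omega(T)\,(e^3m)^T/T!.$$

**Lemma A.3** *Let $\beta=2e^{4\delta}C_s(\mathcal A)$. There is $\omega\ge0$ with $\|\omega\|\le\beta$ such that, for all $p\in\mathcal A$ and all configurations $x$,*

$$\exp\langle x,\ b_p^+-2\kappa_p/L\rangle\le\sum_{T\le x}\omega(T).\tag{11}$$

**Proof** Let $w_i(Z,p)$ be the $i$th largest value of $\kappa_p$ among the points of $Z$, counted with multiplicity. Set it to $0$ if $i>|Z|$. For $k\ge0$, define the score

$$\Psi_k(Z)=\max_{p\in\mathcal A}\Bigl\{\langle Z,b_p-\kappa_p/L\rangle-\sum_{j=1}^kw_{Lj}(Z,p)\Bigr\}.$$

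Fix a maximizer $\hat p=\hat p(Z,k)$ that depends only on $Z$ and $k$. Call a pair $(Z,T)$ with $T\le Z$ and $|T|=k$ *good* if every point $y$ of $T$ satisfies $b_{\hat p}(y)>w_{Lk}(Z,\hat p)$. The pair $(Z,0)$ is always good.

*Good pairs are few.* Let $k\ge1$, and let $A$ be the number of points of $Z$ with $b_{\hat p}>w_{Lk}$. If $w_{Lk}<1$, these points have $\kappa_{\hat p}>w_{Lk}$, so $A<Lk$. If $w_{Lk}=1$, they have $\kappa_{\hat p}=1$, so $A\le\langle Z,\kappa_{\hat p}\rangle$. Writing $\binom ZT=\prod_y\binom{Z(y)}{T(y)}$, we obtain

$$\sum_{\substack{|T|=k\\(Z,T)\text{ good}}}\binom ZT=\binom Ak\le L^ke^{A/L}\le(eL)^ke^{\langle Z,\kappa_{\hat p}\rangle/L}.\tag{12}$$

The final bound also holds for $k=0$.

*Good pairs cover.* Fix $x$, $W$ and $p$ with $\langle W,b_p^-\rangle<\infty$. Let $T_0$ be the part of $x$ on which $b_p>0$. Since $\sum_jw_{Lj}(Z,p)\le\langle Z,\kappa_p\rangle/L$ and $b_p-2\kappa_p/L\ge-b_p^-$,

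$$\Psi_{|T_0|}(W+T_0)\ge\langle x,b_p^+-2\kappa_p/L\rangle-\langle W,b_p^-\rangle.$$

Among the $T\le x$ that maximize $\Psi_{|T|}(W+T)$, choose one of least size $k$. We claim that $(W+T,T)$ is good.

Otherwise some point $y$ of $T$ has $b_{\hat p}(y)\le w_{Lk}$. Delete it and evaluate the score at the same $\hat p$. The linear term falls by at most $b_{\hat p}(y)$. The penalty loses its term $w_{Lk}$, and its other terms cannot increase. So the score does not fall, which contradicts the minimality of $k$.

With $\xi=e^{-\langle W,b_p^-\rangle}$, we have shown that

$$\xi\exp\langle x,b_p^+-2\kappa_p/L\rangle\le\sum_{T\le x}\mathbf 1\{(W+T,T)\text{ good}\}\,e^{\Psi_{|T|}(W+T)}.$$

This is also trivially true when $\xi=0$.

Now let $W\sim\Pi_{sm}$. By the Cauchy–Schwarz inequality, the bound $\xi\le1$, and parts (ii) and (iv) of Lemma A.2,

$$\mathbb E\,\xi e^{-\Delta(W)}\ge\frac{(\mathbb E\sqrt\xi)^2}{\mathbb Ee^{\Delta(W)}}\ge e^{-3\delta}.$$

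Thus (11) holds with

$$\omega(T)=e^{3\delta}\,\mathbb E\Bigl[\mathbf 1\{(W+T,T)\text{ good}\}\,e^{\Psi_{|T|}(W+T)-\Delta(W)}\Bigr].$$

*The cost.* Change variables to $Z=W+T$, using

$$\Pi_{sm}(W)\frac{(sm)^T}{T!}=\Pi_{sm}(Z)\binom ZT.$$

For $|T|=k$ we have

$$-\Delta(W)\le\langle Z-sm,f_{\hat p}\rangle+k,\qquad\Psi_k(Z)\le\langle Z,b_{\hat p}-\kappa_{\hat p}/L\rangle.$$

Combining these with (12) and Lemma A.2(iii) gives

$$\begin{aligned}\|\omega\|&\le e^{3\delta}\sum_{k\ge0}\Bigl(\frac{e^5L}{s}\Bigr)^k\sum_Z\Pi_{sm}(Z)\,(\hat p/m)^Z\,e^{-s\langle m,f_{\hat p}\rangle}\\&\le e^{4\delta}\sum_{k\ge0}2^{-k}\sum_Z\max_p\Pi_{sp}(Z)=\beta.\end{aligned}$$

This proves the lemma. ∎

We can now finish the proof of the proposition. First we recover the term $2\kappa_p/L$ that was lost in (11). Let $\Omega(x)$ be the right side of (11). Since $L\ge4$, we have $b_p^+-2\kappa_p/L\ge\kappa_p/2$. Therefore

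$$e^{2\langle x,\kappa_p\rangle/L}\le\Omega(x)^{4/L}\le\beta^{4/L}\bigl(1+\Omega(x)/\beta\bigr)=\sum_{T\le x}\omega'(T),$$

where $\omega'=\beta^{4/L}(\mathbf 1_{\{0\}}+\omega/\beta)$ and $\|\omega'\|\le2\beta^{4/L}$. Apply (11) to $x$, and apply the last display to each $x-T$. Since $\kappa_p\le1$,

$$e^{\langle x,b_p^+\rangle}\le\sum_{T+T'\le x}e^{|T|}\omega(T)\omega'(T').$$

By Lemma A.2(iii), $\Lambda_p(x)\le e^\delta e^{\langle x,b_p^+\rangle}e^{\langle x-m,f_p\rangle}$. By Lemma A.2(i) and $|f_p|\le1$, it follows that

$$\Lambda_p(x)\le e^{2\delta}\sum_{T+T'\le x}e^{2|T|+|T'|}\omega(T)\omega'(T')\int\Lambda_q(x-T-T')\,\mu(dq).$$

Finally, we restore the deleted points as atoms of the intensity. For $T\le x$ we have $(q+T)^x\ge T^Tq^{x-T}\ge T!\,q^{x-T}$. Hence

$$\Lambda_q(x-T)\le\frac{(em)^T}{T!}\,\Lambda_{q+T}(x).$$

Use this twice, and then drop the restriction $T+T'\le x$. Every $\Lambda_p$ is now bounded by the same mixture of the functions $\Lambda_{q+T+T'}$. Its total mass is at most

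$$e^{2\delta}\|\omega\|\,\|\omega'\|\le2e^{2\delta}\beta^{1+4/L}.$$

Since $C_s(\mathcal A)\le2e^R$, we have $\beta^{4/L}\le e^{cR/L}$. This proves Proposition 3.5. ∎

### Proof of Theorem 3.1

We first treat a single horizon.

**Lemma A.4** *Let $\mathcal X$ and $\mathcal P$ be finite, let $n,R\ge1$ and $L\ge4$ be integers, and put $N=2700L^3n$. If $R_N\le R$, then some prior has regret at most $R+cR/L+\log R+c$ at horizon $n$.*

**Proof** Suppose first that $R>N$. Draw a sequence of length $n$ from NML and take the law of its empirical distribution as the prior. Under its own empirical distribution, a type $T$ has probability $n!\,T^T/(T!\,n^n)\ge e^{-n}$. The regret is therefore at most $R_n+n\le R+R/L$.

Now suppose that $R\le N$. Define $s$ and $\tau$ as in Proposition 3.5, and put $M=\tau n=N/9$. Subadditivity gives

$$S_j\le e^{R\lceil j/N\rceil}\le e^R(1+e^{2j-N}).$$

If $J$ is Poisson with mean at most $M$, then $\mathbb Ee^{2(M+J)}\le e^{(e^2+1)M}\le e^N$. Hence

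$$\mathbb E\,S_{M+J}\le2e^R.\tag{13}$$

In particular, $C_\tau(n\mathcal P)\le2e^R$.

*Localization.* Discard the letters that no expert uses. For $y\in\mathcal X^M$, put $p^*(y)=\max_pp^M(y)$, and consider only those $y$ with $p^*(y)>0$. Let $\bar q_y$ be the average of the $M$ predictions that NML for horizon $M$ makes along $y$. It is strictly positive, because the first prediction is.

As in Yang and Barron [1999], the chain rule and convexity give, for $Y\sim p^M$,

$$\mathbb EH^2(p,\bar q_Y)\le\mathbb E\,\mathrm{KL}(p\|\bar q_Y)\le R/M.$$

For $l=0,\dots,R+1$, define

$$\mathcal A_{y,l}=\Bigl\{np:\ p\in\mathcal P,\ \ \tau H^2(np,n\bar q_y)\le4R,\ \ e^{-l-1}<\frac{p^M(y)}{p^*(y)}\le e^{-l}\Bigr\}.$$

Under $p^M$, the Hellinger condition fails with probability at most $1/4$. The event $p^M(Y)\le e^{-R-2}p^*(Y)$ has probability at most $e^{-2}$. Thus $np\in\bigcup_l\mathcal A_{Y,l}$ with probability at least $1/2$. Summing over the nonempty sets, we obtain

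$$\Pi_{np}\le2\sum_{y,l}e^{-l}p^*(y)\max_{q\in\mathcal A_{y,l}}\Pi_q.$$

Apply Proposition 3.5 to each $\mathcal A_{y,l}$, with $m=n\bar q_y$. On this set, $e^{-l}p^*(y)\le e\,p^M(y)$. Therefore

$$\begin{aligned}B(n\mathcal P)&\le8e^{cR/L}\sum_{l,y}e^{-l}p^*(y)\,C_s(\mathcal A_{y,l})\\&\le8e^{1+cR/L}(R+2)\sum_{y,z}\max_pp^M(y)\,\Pi_{snp}(z).\end{aligned}$$

The last sum equals $\mathbb ES_{M+J}$, where $J$ is Poisson with mean $sn$. By (13),

$$\log B(n\mathcal P)\le R+cR/L+\log R+c.$$

*Return to a fixed sample size.* Take a covering measure of mass at most $2B(n\mathcal P)$, and evaluate the covering inequality at configurations of size $n$. The zero intensity contributes nothing there. Since $e^{-|q|}|q|^n\le e^{-n}n^n$, the same measure, applied to the distributions $q/|q|$, dominates every $p^n$. Normalizing it gives the prior. ∎

*All horizons.* Keep $\mathcal X$ and $\mathcal P$ finite, and fix $n_0$. For integers $R\ge1$ and $4\le L\le R+4$, let $n(R,L)$ be the largest $n\le n_0$ with $R_{2700L^3n}\le R$. Take the prior of Lemma A.4 for that horizon, or any prior if there is no such $n\ge1$. Mix these priors with weights $1/(4R^3)$. The weights sum to less than $1$, and the remaining mass may be placed anywhere.

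Let $k_0=2700\cdot4^3$. Given $n\le n_0$ and $N\ge k_0n$, choose

$$R=\lfloor R_N\rfloor+1,\qquad L=\min\Bigl\{R+4,\ \bigl\lfloor(N/(2700n))^{1/3}\bigr\rfloor\Bigr\}.$$

Then $n\le n(R,L)$. So the mixture has regret at most $R+cR/L+4\log R+c$ at horizon $n$, and this implies (1).

If $n\le N<k_0n$, apply this bound with $k_0n$ in place of $N$, and use $R_{k_0n}\le k_0R_N$. After enlarging $c$, (1) holds for all $n\le n_0$ and all $N\ge n$.

*General spaces and classes.* Identify $\mathcal X$ with a Borel subset of the Cantor space $K=\{0,1\}^{\mathbb N}$. Let $r_n$ be the infimum over $N\ge n$ of the right side of (1). The priors on the distributions on $K$ form a weakly compact space. For each $P\in\mathcal P$, each $n$, and each clopen $E\subset K^n$, the condition

$$Q_\pi^n(E)\ge e^{-r_n}P^n(E)$$

defines a closed subset of that space.

Any finite collection of these conditions involves finitely many experts, horizons and coordinates of $K$. Projecting those experts onto those coordinates cannot increase any minimax regret. So the finite case, with the unused coordinates set to zero, supplies a prior that satisfies the collection. By compactness, one prior satisfies all the conditions. The monotone class theorem extends them to all Borel sets $E$.

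Finally, map $K\setminus\mathcal X$ to one point of $\mathcal X$. This preserves the inequalities, because every $P^n$ is carried by $\mathcal X^n$. Theorem 3.1 follows. ∎
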